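# When Latent Variables Entail Only Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henson, Lal and Pusey gave a graphical condition under which a causal graph with latent variables constrains its finite-valued observed variables only through conditional independence. They conjectured that the condition is necessary. We prove the conjecture for all semi-Markovian graphs, in which each latent variable is a root with two observed children, and give a cubic-time test. We also show that the conjecture is false in general: some graph that fails the condition generates every distribution over its finite-valued observed variables.

## 1 Introduction

We ask when the conditional independence relations entailed by a causal structure are everything that the structure says about the observed distribution. All variables take finitely many values, with no bound on the number of values. Sets of vertices are written in boldface.

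Spirtes and Verma (1992) gave a polynomial-time algorithm that decides whether two directed acyclic graphs entail the same conditional independence relations over a set **O** of observed variables. They pointed out that such graphs can still generate different observed distributions. Latent variables can impose further constraints, such as the equality found by Verma and Pearl (1990), or Bell's inequalities. To know when methods based on conditional independence lose nothing, we must know which graphs impose no further constraint. Following Khanna, Ansanelli, Pusey and Wolfe (2024), we call these graphs **algebraic**.

Henson, Lal and Pusey (2014) showed that a graph is algebraic if four simple operations can remove its latent variables without changing its observed d-separations. We call such a graph **reducible**. They proposed the converse.

**The Henson–Lal–Pusey Conjecture:** Every algebraic graph is reducible.

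The evidence has come from small graphs (Henson, Lal and Pusey 2014; Pienaar 2017; Khanna et al. 2024). The closest general result is due to Evans (2023). He proved that an algebraic graph generates the same observed distributions as some graph without latent variables, but this does not say how to recognize one. Ansanelli, Wolfe and Spekkens (2025) collect the known rules for comparing observed models. They classify the graphs with three observed variables, and partly classify those with four.

We settle the conjecture in two parts.

First, it is true for every semi-Markovian graph (Theorem 5). These are the usual causal diagrams with directed and bidirected edges, and a pair of variables may carry both kinds of edge. Whether such a graph is algebraic can be decided in time $O(m^3)$, where $m$ is the number of observed variables. The main difficulty comes from pairs with both kinds of edge. The shared latent variable acts as a key, with which the parent can send the child information that is invisible in the observed distribution.

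Second, the conjecture is false when latent variables may have more children (Theorem 4). We construct a graph that is not reducible, and yet has no testable implication at all.

We do not decide whether two arbitrary non-algebraic graphs generate the same observed distributions. Our counterexample is very large, and we do not know how small one can be.

## 2 Preliminary Definitions

Let $G$ be a directed acyclic graph whose vertices include **O**. The other vertices are **latent**. In a **model** of $G$, each vertex is a function of its parents and of its own noise variable, and the noise variables are independent. We discard noise values of probability zero, so that every combination of noise values is possible.

$M(G)$ is the set of distributions over **O** generated by models of $G$, over all finite state spaces. Taking the latent variables to be finite loses nothing (Rosset, Gisin and Wolfe 2018). $I(G)$ is the set of distributions over **O** that satisfy the conditional independence relations given by d-separation in $G$. Always $M(G)\subseteq I(G)$, and $G$ is **algebraic** if $M(G)=I(G)$. Graphs without latent variables are algebraic.

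The four operations are as follows.

(R1) Delete an edge.

(R2) Delete an isolated latent vertex.

(R3) Add $X\to Y$ if there is a directed path from $X$ to $Y$ whose interior vertices are latent.

(R4) Add $X\to Y$ if $X$ has a latent parent and every parent of $X$ is a parent of $Y$.

$G$ is **reducible** if some sequence of these operations turns it into a graph with no latent vertices and the same d-separations over **O**. We use three known results.

**Theorem 1** (Henson, Lal and Pusey 2014)**:** None of (R1)–(R4) enlarges $M(G)$. Hence every reducible graph is algebraic.

For (R4), the reason is that the noise of $X$ can be moved into the shared latent parent. Then $Y$ can recompute $X$ without the new edge.

**Theorem 2** (Evans 2023)**:** If $G$ is algebraic, then $M(G)=M(D)$ for some directed acyclic graph $D$ with vertex set **O**.

A path between observed vertices is an **inducing path** if each observed interior vertex is a collider and each collider is an ancestor of an endpoint.

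**Theorem 3** (Verma and Pearl 1990; Meek 1995)**:**

(i) Vertices joined by an inducing path are not d-separated by any set of other observed vertices.

(ii) Two graphs without latent vertices have the same d-separations if and only if they have the same adjacencies and unshielded colliders.

(iii) If $M(G_1)=M(G_2)$, then $G_1$ and $G_2$ have the same d-separations over **O**.

$G$ is **semi-Markovian** if each latent vertex has no parents and exactly two children, both observed, and no two latent vertices have the same children. The remaining definitions concern observed vertices of such a graph.

$X$ and $Y$ are **spouses** if they have a common latent parent, which we call $L_{XY}$. They are **pure spouses** if, in addition, neither is a parent of the other. They are **adjacent** if they are spouses or one is a parent of the other.

**In**($X$) is the set of observed parents and spouses of $X$. **Blind**($X$) is the set of vertices that are adjacent to $X$ but are not children of $X$. Thus **Blind**($X$) consists of the observed parents and the pure spouses of $X$.

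Let $X\in\mathbf T\subseteq\mathbf O$. Then $X$ is **free in T** if either

(i) **Blind**($X$) ∩ **T** is empty, or

(ii) **Blind**($X$) ∩ **T** = $\{Y\}$, where $Y$ is a spouse of $X$ that is adjacent to every other member of **In**($X$).

In case (ii), $Y$ is the **reader** of $X$.

## 3 The Latent Elimination Algorithm (Input: $G$, O; Output: *ALG*, $H$)

The input is a semi-Markovian graph. The boolean *ALG* is true exactly when $G$ is algebraic. In that case $H$ has no latent vertices and $M(H)=M(G)$.

A) Set **T** = **O**. While **T** is not empty, remove from it any vertex that is free in **T**. If there is none, set *ALG* = FALSE and stop.

B) Order **O** by time of removal. Form $H$ by joining each pair adjacent in $G$ with an edge from the earlier vertex to the later.

C) Set *ALG* = TRUE if every vertex is d-separated in $G$, given its parents in $H$, from all of its other predecessors. Otherwise set *ALG* = FALSE.

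**Lemma 1:** If *ALG* = TRUE, then $G$ is reducible and $M(G)=M(H)$.

Proof. The edges of $H$ that are not directed edges of $G$ are exactly the edges $X\to Y$ where $Y$ was the reader of $X$ when $X$ was removed. Hence every parent of a vertex $X$ in $H$ belongs to **In**($X$).

Delete the edges between observed vertices of $G$ that are not in $H$. Delete all latent vertices except those that join a vertex to its reader. Now take the vertices in order. When $X$ has a reader $Y$, add $X\to Y$ and then delete $L_{XY}$.

Each addition is an instance of (R4). At that moment the parents of $X$ are $L_{XY}$ and the parents of $X$ in $H$. The latter are adjacent to $Y$ and have already been processed, so they are already parents of $Y$.

The result is $H$, so $M(H)\subseteq M(G)$ by Theorem 1. By step C), every member of $I(G)$ factorizes according to $H$. Hence $M(H)=M(G)$, and Theorem 3(iii) shows that $G$ is reducible. Q.E.D.

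The Appendix proves that the algorithm accepts every algebraic semi-Markovian graph.

## 4 An Irreducible Graph That Entails Nothing

### 4.1 The Graph

Let $k=1600$, $h=10^{22}$, $n=2h+1$, and $\delta=1/\big(64\binom k3\big)$. We use only that $12/k<1/129$ and $2/\sqrt{\pi h}\le\delta$.

The graph $G^*$ has observed **sources** $X_1,\dots,X_k$ and observed **sinks** $Y_{tj}$, for $0\le t\le n$ and $1\le j\le k$. It has latent roots $W_1,\dots,W_k$ and $U_0,\dots,U_n$. Its edges are the following.

(i) $X_i\to Y_{tj}$ whenever $i\ne j$.

(ii) $W_i$ is a parent of every observed vertex except $X_i$.

(iii) $U_t$ is a parent of every observed vertex except $Y_{t1},\dots,Y_{tk}$.

**Lemma 2:** No sequence of operations (R1)–(R4) turns $G^*$ into a complete graph on **O**.

Proof. Let **Reach**($V$) be the set of observed vertices reached from $V$ by a nonempty directed path whose interior vertices are latent. Say that an observed vertex $X$ **spans** if either **Reach**($X$) ∪ $\{X\}$ = **O**, or some latent $L$ satisfies $X\in$ **Reach**($L$) and **Reach**($X$) ∪ **Reach**($L$) = **O**. Call such an $L$ a witness.

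The first vertex of a complete graph spans. No sink of $G^*$ spans, because no latent vertex reaches all of **O**. A witness for $X_j$ would have to reach every source and every $Y_{tj}$. But $W_i$ misses $X_i$, and $U_t$ misses $Y_{tj}$. So it suffices to show that no operation makes a vertex span.

(R1)–(R3) enlarge no set **Reach**. Suppose that (R4) adds $X\to Y$, and let $L_0$ be a latent parent of $X$. Every parent of $X$ is already a parent of $Y$. Hence only **Reach**($X$) can grow, and its new members were already reached by every parent of $X$.

If $X$ is latent, then $L_0$ could already replace $X$ as a witness. Suppose that $X$ is observed and now spans. Any witness reaches $X$ through a latent parent of $X$, so it already reached the new members and was already a witness. If no witness is now needed, then $L_0$ was a witness before. Q.E.D.

### 4.2 Generating the Sources in Stages

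Write $X=(X_1,\dots,X_k)$. Call a distribution $P$ of $X$ **decodable** if, for some independent finite-valued $W_i$ and $U_t$, there is a function $X$ of these variables with distribution $P$ such that

(D1) for each $i$, $X_i$ does not depend on $W_i$; and

(D2) for each $t$ and $j$, $X$ is determined by $(X_i)_{i\ne j}$ and the latent variables other than $U_t$.

So each source can compute its own value, and each sink can compute all of $X$. We will show that every $P$ is decodable, by generating a few bits of information about $X$ at a time.

A **pattern** is a vector $Q=(Q_j)_{j\in\mathbf J}$, where **J** ⊆ $\{1,\dots,k\}$ and $Q_j$ is a 0–1 function of $X_j$. A **scheme** for $Q$ is a function $\tilde Q$ of independent finite-valued $W_i$ and $U_t$ that has the distribution of $Q$ and satisfies two conditions.

(S1) If changing one $U_t$ changes $\tilde Q$, then it changes at least two coordinates.

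(S2) If changing one $W_i$ changes $\tilde Q$, then $i\in\mathbf J$, $\tilde Q_i=0$ both before and after the change, and only one value of $X_i$ gives $Q_i=0$.

**Lemma 3:** If $Q$ has a scheme, and $P(\cdot\mid Q=q)$ is decodable for every $q$ of positive probability, then $P$ is decodable.

Proof. Give each latent variable independent components, one for the scheme and one for each $q$. Use the components for $q$ to generate $X^q$ with distribution $P(\cdot\mid Q=q)$, satisfying (D1) and (D2). Put $X=X^{\tilde Q}$. It has distribution $P$.

Fix all latent variables except $W_i$. If $\tilde Q$ is then a constant $q$, we have $X_i=X_i^q$, which does not depend on $W_i$. Otherwise (S2) gives $\tilde Q_i=0$ for every value of $W_i$, and this determines $X_i$. So (D1) holds.

Fix all latent variables except $U_t$. By (S1), any two values of $\tilde Q$ that remain possible differ in at least two coordinates. The values $(X_i)_{i\ne j}$ determine all coordinates of $\tilde Q$ but at most one, and so determine its value $q$. Now apply (D2) for $X^q$. Q.E.D.

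The first scheme uses the fact that a single voter rarely decides a large election, as in collective coin flipping (Ben-Or and Linial 1985).

**Lemma 4:** A pattern with three coordinates has a scheme if the values 000 and 111 each have probability at least $\delta$.

Proof. Let $p$ be the distribution of the pattern. Let $U_1,\dots,U_n$ be independent bits with mean $\theta$, and let $\Sigma$ be their sum. By continuity, choose $\theta\in(0,1)$ so that $\Pr(\Sigma\le h)$ is the probability under $p$ of an even number of ones. Both $\Pr(\Sigma=h)$ and $\Pr(\Sigma=h+1)$ are at most
$$\binom{2h+1}{h}4^{-h}\le \frac{2}{\sqrt{\pi h}}\le\delta .$$

Subtract $\Pr(\Sigma=h)$ from $p(000)$, and subtract $\Pr(\Sigma=h+1)$ from $p(111)$. What remains is nonnegative. Its even part has mass $\Pr(\Sigma<h)$, and its odd part has mass $\Pr(\Sigma>h+1)$. Let $U_0$ consist of samples $Q^{\rm even}$ and $Q^{\rm odd}$ from these two parts, normalized. Put
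$$\tilde Q=\begin{cases}Q^{\rm even}&\text{if }\Sigma<h,\\ 000&\text{if }\Sigma=h,\\ 111&\text{if }\Sigma=h+1,\\ Q^{\rm odd}&\text{if }\Sigma>h+1.\end{cases}$$

Then $\tilde Q$ has distribution $p$. Changing one $U_t$ either preserves the parity of $\tilde Q$ or exchanges 000 and 111, so (S1) holds. No $W_i$ is used, so (S2) holds. Q.E.D.

**Lemma 5:** A pattern with four coordinates has a scheme if $\Pr(Q\ne0000)\le1/129$ and, for each $j\in\mathbf J$, only one value of $X_j$ gives $Q_j=0$.

Proof. Identify values of $Q$ with subsets $s$ of **J**, and let $p$ be their distribution. Put
$$\ell=\sum_{|s|\ge3}p(s),\qquad a_j=\Big(\frac{p(\{j\})}{1-\ell}\Big)^{1/3},\qquad a=1-\sum_{j\in\mathbf J}a_j .$$
We have $\sum_j a_j^3\le1/128$. Hence $\sum_j a_j\le4\cdot512^{-1/3}=1/2$, and $a\ge1/2$.

Let each $W_i$ with $i\in\mathbf J$ equal $j$ with probability $a_j$, and equal $*$ with probability $a$. Let each of $U_0$ and $U_1$ equal $s$ with probability $\sqrt{p(s)}/a$ if $|s|=2$, and with probability $\sqrt{p(s)}$ if $|s|\ge3$. These eleven numbers sum to at most $2\sqrt{11/129}<1$. Give the remaining probability to $*$. The **mode** is $s$ if $U_0=U_1=s$, and is $*$ otherwise.

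If the mode is a set $s$ with $|s|\ge3$, put $\tilde Q=s$. In every other case put

(a) $\tilde Q=\{j\}$, if $W_i=j$ for all $i\in\mathbf J\setminus\{j\}$;

(b) $\tilde Q=s$, if the mode is a pair $s$ and $W_i=*$ for both $i\in\mathbf J\setminus s$;

(c) $\tilde Q=\emptyset$, if neither (a) nor (b) applies.

Because **J** has four members, (a) holds for at most one $j$, and (a) excludes (b). The probability of $\{j\}$ is $(1-\ell)a_j^3=p(\{j\})$. The probability of a pair $s$ is $(p(s)/a^2)\,a^2=p(s)$. A larger set $s$ also has probability $p(s)$. So $\tilde Q$ has distribution $p$.

Changing one of $U_0$ and $U_1$ can only switch the mode between $*$ and some set $s$. In mode $*$ we have $|\tilde Q|\le1$. So if $|s|\ge3$, at least two coordinates change. If $|s|=2$, the only possible change is between $\emptyset$ and $s$. This proves (S1). If $i\in s$, the event $\tilde Q=s$ does not involve $W_i$. This proves (S2). Q.E.D.

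**Lemma 6:** Every distribution $P$ of $X$ is decodable.

Proof. The proof is by induction on the size of the support of $P$. If some $X_i$ is constant, let $W_i$ be a sample from $P$ and put $X=W_i$. This covers the base case.

Suppose that no $X_i$ is constant. By Lemma 3, it suffices to find a nonconstant pattern with a scheme, since conditioning on its value shrinks the support. Let $X$ and $X'$ be independent samples from $P$. There are two cases.

Suppose first that there is a set **J** of three indices such that, with probability at least $1/\binom k3$, $X_j\ne X'_j$ for all $j\in\mathbf J$. Choose the three functions $Q_j$ independently and uniformly at random. The expectation of $\Pr(Q=000)\Pr(Q=111)$ is $4^{-3}$ times that probability, and so is at least $\delta$. For some choice both factors are at least $\delta$, and Lemma 4 applies.

Suppose next that there is no such **J**. Let $d$ be the number of indices at which $X$ and $X'$ differ. Then $\mathbb E\binom d3<1$. Since $d\le2+\binom d3$, we get $\mathbb E\,d<3$. Let $o_j$ be a most probable value of $X_j$. Then $\Pr(X_j\ne o_j)\le\Pr(X_j\ne X'_j)$, so the four smallest of the numbers $\Pr(X_j\ne o_j)$ sum to less than $12/k<1/129$. For these four indices let $Q_j=1$ exactly when $X_j\ne o_j$. This pattern is nonconstant, and Lemma 5 applies. Q.E.D.

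**Theorem 4:** $M(G^*)$ contains every distribution over finite-valued observed variables, and $G^*$ is not reducible. Hence the Henson–Lal–Pusey Conjecture is false.

Proof. Take any distribution over the sources and sinks. Generate $X$ by Lemma 6, so that every sink can compute $X$. Append to $W_1$ an independent table that lists, for each value of $X$, a sample of all the sinks from their conditional distribution given that value. Every sink is a child of $W_1$, and can read its value from the table.

So $G^*$ is algebraic and has no d-separations over **O**. A graph with no latent vertices and no d-separations is complete. By Lemma 2, $G^*$ is not reducible. Q.E.D.

## Appendix: The Correctness and Complexity of the Latent Elimination Algorithm

Throughout, $G$ is semi-Markovian. Its latent variables and the noise variables of its observed vertices are called **exogenous**. We first find distributions that certain graphs on at most five observed vertices cannot generate. We then show that a set with no free vertex leads to one of these graphs.

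If changing one exogenous variable changes an observed vertex but none of its observed parents, then that vertex reads the exogenous variable. We call this the **change rule**. Arguments of this kind about supports are developed by Fraser (2020).

**Lemma 7:** If the observed vertices of $G$ are three mutual pure spouses, then they cannot all equal one fair bit.

Proof. Some change of one exogenous variable would change all three vertices. No exogenous variable is read by all three. Q.E.D.

This fact is well known (Fritz 2012). The next is a simple bound of the type given by Finner (1992).

**Lemma 8:** If $A$ is uniform on $[N]=\{1,\dots,N\}$, and $Y$ and $Y'$ are independent, then $\Pr(A=Y=Y')\le N^{-1/2}$.

Proof. Let $p$ and $p'$ be the distributions of $Y$ and $Y'$. The probability is at most
$$\sum_a\min\big(1/N,\;p(a)p'(a)\big)\le\sum_a\sqrt{p(a)p'(a)/N}\le N^{-1/2}.$$
Q.E.D.

In Lemmas 9–11 we assume that $A$ has no observed parents, that $B$ and $C$ are pure spouses of $A$, and that $B\to C$. Any edge or latent variable that the hypotheses do not exclude may be present. We write $\alpha=L_{AB}$ and $\beta=L_{AC}$. We write $\xi$ for all the exogenous variables read by $A$, and $\eta$ for the others. The variables $\eta'$ and $\eta''$ are independent copies of $\eta$. A **run** is an evaluation of the model on a full list of exogenous values.

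**Lemma 9:** Let **O** = $\{A,B,C,S\}$, where $S$ is neither a child of $B$ nor a spouse of $A$. Let $P_1$ be the following distribution. $A$ is uniform on $[17]$, $S$ is an independent fair bit, $C=A$, and $B$ equals $A$ if $S=1$ and equals $\bot$ if $S=0$. Then $P_1\notin M(G)$.

Proof. Suppose that a model generates $P_1$. The observed parents of $S$ are among $A$ and $C=A$, so $S=r(A,\eta)$ for some function $r$. When $S=1$, the mechanism of $B$ gives $A=g(\alpha,\eta)$. When $S=0$, the mechanism of $C$ gives $A=f(\beta,\eta)$.

Since $S$ is independent of $A$, we have $\Pr(r(a,\eta)=1)=1/2$ for every $a$. So with probability $1/4$, $r(A,\eta)=1$ and $r(A,\eta')=0$. On this event $A=g(\alpha,\eta)=f(\beta,\eta')$. This contradicts Lemma 8. Q.E.D.

The next proof reduces to a known obstruction for the triangle network (Wolfe, Spekkens and Fritz 2019).

**Lemma 10:** Let **O** = $\{A,B,C,S\}$, where $S$ is a pure spouse of $B$. Then no member of $M(G)$ has as its support the three values $o_0=0000$, $o_1=1010$ and $o_2=0101$ of $(A,B,C,S)$.

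Proof. Let $\tau=L_{BS}$. Neither $A$ nor $B$ has an observed parent. By the change rule, only $\beta$ can exchange $o_0$ and $o_1$, only $\tau$ can exchange $o_0$ and $o_2$, and only $\alpha$ can exchange $o_1$ and $o_2$. Hence the occurrence of $o_0$ depends only on $(\beta,\tau)$, that of $o_1$ only on $(\alpha,\beta)$, and that of $o_2$ only on $(\alpha,\tau)$.

Take a value of $\alpha$ at which $o_2$ can occur. Then $o_1$ cannot occur at that value, for otherwise some $(\beta,\tau)$ would give both. So at that value, $o_0$ occurs exactly when $o_2$ does not. It follows that the occurrence of $o_0$ does not depend on $\beta$. By symmetry it does not depend on $\tau$. So $o_0$ occurs always or never, which is a contradiction. Q.E.D.

**Lemma 11:** Let **O** = $\{A,B,C,Z,S\}$, where the vertices are distinct except that possibly $S=C$. Suppose that $Z\to B$, that $S$ is not a child of $Z$, and that $S$ is not both a parent of $Z$ and a spouse of $A$. Define $P_3^N$ as follows.

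(i) $A$ is uniform on $[N]$.

(ii) Independently of $A$, the pair $(Z,E)$ is uniform on $\{(0,0),(1,0),(1,1)\}$.

(iii) $B$ equals $A$ if $E=1$, and equals $\bot$ if $E=0$.

(iv) $C=A$ and $S=Z$. If $S$ and $C$ are the same vertex, its value is $(A,Z)$.

Then $P_3^N\notin M(G)$ for all sufficiently large $N$.

Proof. Suppose that there are models for infinitely many $N$. Call an event **negligible** if its probability tends to zero along these $N$. In a model, $E$ is the indicator of $B\ne\bot$. Let $\lambda=L_{AZ}$ and $\mu=L_{AS}$. Take either to be constant if it is absent, and take $\mu$ to be constant if $S=C$.

Substituting the known values of the observed parents into the mechanisms gives functions $r,g,f_0,f_1,\sigma$ such that in every run:

(1) $Z=r(A,\lambda,\eta)$.

(2) If $Z=1$, then $B=g(\alpha,\eta)$.

(3) If $E=0$, then $A=f_Z(\beta,\eta)$.

(4) If $E=0$, then $Z=\sigma(A,\mu,\eta)$ when $S\ne C$, and $Z=\sigma(\beta,\eta)$ when $S=C$.

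For (1), the observed parents of $Z$ are among $A$ and $S$. If $S$ is one of them, then $S$ is not a spouse of $A$, and its only possible observed parent is $A$. In that case $S$ is itself a function of $(A,\eta)$.

*First we will show that the runs $(\xi,\eta)$ and $(\xi,\eta')$ have the same value of $E$, except on a negligible event.* They have the same value of $A$. If $E=1$ in the first run and $E=0$ in the second, then $A=g(\alpha,\eta)=f_z(\beta,\eta')$ for $z=0$ or $z=1$. By Lemma 8 this has probability at most $2N^{-1/2}$. The other case is symmetric.

*Next we will prove a transfer principle.* Let $Y^*$ be independent of $(\lambda,\mu,\eta)$, with $\Pr(Y^*=a)\ge1/(3N)$ for every $a\in[N]$. Let $\phi$ be a 0–1 function that vanishes when its first argument is $\bot$. If the event $\phi(Y^*,\lambda,\mu,\eta)=1$ is negligible, then so is the event $\phi(A,\lambda,\mu,\eta)=1$.

To see this, put $p(a)=\Pr(\phi(a,\lambda,\mu,\eta)=1)$. The average of $p$ over $[N]$ tends to zero. Since $A$ is uniform, the event $p(A)>\kappa$ is negligible for each fixed $\kappa>0$. By (2) and (3) for the run $(\xi,\eta')$, $A$ equals one of
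$$g(\alpha,\eta'),\qquad f_0(\beta,\eta'),\qquad f_1(\beta,\eta').$$
Each of these is independent of $(\lambda,\mu,\eta)$. So the probability that $p(A)\le\kappa$ and $\phi(A,\lambda,\mu,\eta)=1$ is at most $3\kappa$. Letting $\kappa$ tend to zero proves the principle.

*Now we will derive the contradiction.* Make an auxiliary run with the same $\alpha$ and with fresh copies of all other exogenous variables. Let $Y$ be its value of $B$. Then $\Pr(Y=a)=1/(3N)$ for every $a\in[N]$, and $Y$ is independent of $(\beta,\lambda,\mu,\eta,\eta',\eta'')$.

Apply the first step to the auxiliary run, replacing its copy of $\eta$ by each of $\eta,\eta',\eta''$ in turn. Except on a negligible event,

(5) if $Y\ne\bot$, then $g(\alpha,\eta)=g(\alpha,\eta')=g(\alpha,\eta'')=Y$.

Let $F$ be the event that $Y\ne\bot$ and $r(Y,\lambda,\eta')=0$. Its probability is unchanged if $\eta'$ is replaced by $\eta$. So if $F$ were negligible, the transfer principle and (1) would make $Z=0$ negligible. But $Z=0$ has probability $1/3$. Passing to a subsequence, we may therefore assume that $\Pr(F)\ge c$ for some fixed $c>0$.

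The following statements hold on $F$, except on a negligible event.

- The run $(\xi,\eta')$ has $E=0$. Otherwise (2) and (5) would give $A=Y$, and hence $r(Y,\lambda,\eta')=1$.
- By the first step, the runs $(\xi,\eta)$ and $(\xi,\eta'')$ also have $E=0$.
- By (2) and (5), these two runs have $Z=0$.

Suppose that $S\ne C$, and put $Y^*=f_0(\beta,\eta'')$. By (3) and (4), we have $A=Y^*$ and $\sigma(Y^*,\mu,\eta)=0$ on $F$, except on a negligible event. But $F$ is independent of $(\beta,\mu,\eta,\eta'')$, and $\Pr(F)\ge c$. Hence the event $\sigma(Y^*,\mu,\eta)=1$ is negligible.

By (3), $\Pr(Y^*=a)\ge\Pr(Z=0,A=a)=1/(3N)$. The transfer principle now shows that $\sigma(A,\mu,\eta)=1$ is negligible. By (4), however, this event occurs whenever $(Z,E)=(1,0)$, which has probability $1/3$.

If $S=C$, the same independence shows directly that $\sigma(\beta,\eta)=1$ is negligible, and the contradiction is the same. Q.E.D.

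For **T** ⊆ **O**, let $G[\mathbf T]$ be the subgraph induced by **T** and the latent vertices that have both children in **T**. A distribution over **T** lies in $M(G[\mathbf T])$ exactly when its extension by constants lies in $M(G)$. Indeed, the constants can be substituted into the mechanisms, and a latent variable with one child in **T** then acts as noise. This device is due to Evans (2012).

Say that a directed acyclic graph $D$ on **O** **matches** $G$ if it has the same d-separations over **O**, and $M(D[\mathbf T])=M(G[\mathbf T])$ whenever $|\mathbf T|\le5$. By the preceding remark and Theorem 3(iii), $M(D)=M(G)$ implies that $D$ matches $G$.

**Lemma 12:** Suppose that $D$ matches $G$.

(i) $D$ and $G$ have the same adjacencies.

(ii) Let $X$ and $X'$ be nonadjacent vertices that are both adjacent to $Y$. Then $X\to Y\leftarrow X'$ is in $D$ if and only if $X,X'\in$ **In**($Y$). In that case neither $X$ nor $X'$ is a child of $Y$ in $G$.

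Proof. A graph on two observed vertices allows dependence exactly when they are adjacent. This gives (i).

For (ii), restrict both graphs to the three vertices. If $X,X'\in$ **In**($Y$), then $G$ can make $X$ and $X'$ independent fair bits and $Y$ their sum modulo 2. So $Y$ is a collider in $D$. If one of $X$ and $X'$ were also a child of $Y$, then $G$ could make all three equal one fair bit, which the collider forbids.

If, say, $X'\notin$ **In**($Y$), then $Y$ d-separates $X$ from $X'$ in the restriction of $G$. So $Y$ is not a collider in $D$. Q.E.D.

**Lemma 13:** If $D$ matches $G$, then every nonempty **T** ⊆ **O** has a vertex that is free in **T**.

Proof. Suppose that **T** has no free vertex. Fix a topological order of $D$, and let $A_0$ be the first member of **T** in that order. Choose $A\in\mathbf T$ that is an ancestor of $A_0$ in $G$, possibly $A_0$ itself, and that has no other ancestor in **T**.

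First we will show that each $X\in$ **In**($A$) ∩ **T** is adjacent to every other $X'\in$ **In**($A$). Suppose not. Then $D$ d-separates $X$ and $X'$ given the set **Z** of all other vertices that precede the later of the two. Since $X\in\mathbf T$, we have $A_0\in\mathbf Z\cup\{X,X'\}$. In $G$ there is a path between $X$ and $X'$ on which $A$ is the only collider and the only observed interior vertex. Since $A$ is an ancestor of $A_0$, this path either d-connects $X$ and $X'$ given **Z** or is an inducing path. Either alternative is a contradiction.

Let **K** be the set of spouses of $A$ in **T**. We have shown that the members of **K** ∪ $\{A\}$ are pairwise adjacent. So any subgraph of $G$ on at most five of them generates every distribution.

$A$ has no parent in **T** and is not free, so it has at least two pure spouses in **K**. By Lemma 7, no two of these are pure spouses of each other. Let $B$ be the first of them in a topological order of $G$, and let $C$ be another. Then $B\to C$. By Lemma 10, $B$ has no pure spouse in **K**.

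Next we record a consequence of the fact that no $X\in\mathbf K$ is free.

(†) Some $S\in$ **Blind**($X$) other than $A$ either belongs to **T** or is not adjacent to $A$.

Indeed, $A$ is a spouse of $X$ and belongs to **Blind**($X$) ∩ **T**. If it is the only member, then some other $S\in$ **In**($X$) is not adjacent to $A$, and $S$ is not a child of $X$ by Lemma 12. A vertex $S$ given by (†) is not a parent of $A$. If it is a spouse of $A$, then it belongs to **K**.

Apply (†) with $X=B$. The resulting $S$ differs from $C$, because $C$ is a child of $B$. There are two cases.

*Suppose first that $S$ is not a spouse of $A$.* Restrict both graphs to $\{A,B,C,S\}$. By Lemma 9, $G$ does not generate $P_1$. We will show that $D$ does.

If $S$ is not adjacent to $A$, then $D$ contains $S\to B\leftarrow A$ and an edge between $A$ and $C$. These edges suffice.

Otherwise $A\to S$ in $G$, and only $S$ and $C$ can be nonadjacent. So $M(D)$ is defined by at most one statement, which says that $S$ and $C$ are independent given a subset of $\{A,B\}$. That subset is not $\{B\}$, because $G$ can make $B$ constant while $A$, $C$ and $S$ equal one fair bit. $P_1$ satisfies the statement for each of the other three subsets. So this case is impossible.

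*Suppose next that $S$ is a spouse of $A$.* Then $S\in\mathbf K$. It is not a pure spouse of $B$, so it is a parent of $B$. Let $Z$ be the first parent of $B$ in **K**, in the topological order of $G$. Apply (†) with $X=Z$, and let $S$ now denote the resulting vertex.

$S$ is not both a parent of $Z$ and a spouse of $A$. If it were, it would belong to **K** and be adjacent to $B$. It could be neither a child nor a pure spouse of $B$, so it would be a parent of $B$ earlier than $Z$.

Restrict both graphs to $\{A,B,C,Z,S\}$. By Lemma 11, $G$ does not generate $P_3^N$ for large $N$. We will show that $D$ does. If $S=C$, then $D$ is complete and we are done. Otherwise $A,B,C,Z$ are pairwise adjacent, and $S$ is adjacent to $Z$.

If $B$ and $S$ both precede $Z$ in $D$, then they are adjacent. This follows from Lemma 12, because $B$ is a child of $Z$ in $G$. We now check that under $P_3^N$ each vertex depends on its predecessors in $D$ only through its parents.

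- The later of $S$ and $Z$ copies the earlier.
- If $S$ precedes $Z$, then $S$ is independent of its predecessors unless $B$ is among them. In that case it depends on them only through $B$, which is a parent.
- For every other vertex, the only predecessor that might not be a parent is $S$. This is harmless if $Z$ is also a predecessor. Suppose that the vertex lies between $S$ and $Z$. If it is $B$, then $S$ is a parent. If it is $A$ or $C$, then it is independent of $S$ given any subset of the other two members of $\{A,B,C\}$.

So $D$ generates $P_3^N$, and this case is impossible as well. Q.E.D.

**Theorem 5:** For a semi-Markovian graph $G$, the following are equivalent.

(i) $G$ is algebraic.

(ii) $M(G)=M(D)$ for some directed acyclic graph $D$ on **O**.

(iii) Some directed acyclic graph $D$ on **O** matches $G$.

(iv) The Latent Elimination Algorithm returns TRUE, whatever choices are made in step A).

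(v) $G$ is reducible.

Proof. Theorem 2 shows that (i) implies (ii), and we have seen that (ii) implies (iii). Lemma 1 shows that (iv) implies (v), and Theorem 1 shows that (v) implies (i).

Assume (iii). By Lemma 13, step A) removes every vertex. By Lemma 12, $H$ and $D$ have the same adjacencies. Let $X$ and $X'$ be nonadjacent vertices that are both adjacent to $Y$.

If $X\to Y\leftarrow X'$ is in $H$, then $X,X'\in$ **In**($Y$), so the same collider is in $D$.

Conversely, suppose that the collider is in $D$. Then $X,X'\in$ **Blind**($Y$) by Lemma 12. Neither is the reader of $Y$, because they are nonadjacent members of **In**($Y$). So both were removed before $Y$, and the collider is in $H$.

By Theorem 3(ii), $H$ has the same d-separations as $D$, and hence as $G$. So step C) returns TRUE. Q.E.D.

**Theorem 6:** If **O** has $m$ members, the Latent Elimination Algorithm takes time $O(m^3)$.

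Proof. In time $O(m^3)$ we can record, for each ordered pair of spouses $X$ and $Y$, whether $Y$ is adjacent to every other member of **In**($X$). Each of the $m$ rounds of step A) then takes time $O(m^2)$. Step B) takes time $O(m^2)$. Step C) makes $m$ d-separation tests, each linear in the size of $G$, which is $O(m^2)$. Q.E.D.

**Corollary 1:** Let $G_1$ and $G_2$ be semi-Markovian graphs over **O**, at least one of which is algebraic. Then whether $M(G_1)=M(G_2)$ can be decided in time $O(m^3)$.

Proof. By Theorem 5 and Lemma 1, equality holds exactly when the algorithm accepts both graphs and the two outputs have the same adjacencies and unshielded colliders. Q.E.D.

## References

Ansanelli, M. M., Wolfe, E., and Spekkens, R. W. (2025). The observational partial order of causal structures with latent variables. arXiv:2502.07891.

Ben-Or, M., and Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. Proc. 26th Symposium on Foundations of Computer Science.

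Evans, R. J. (2012). Graphical methods for inequality constraints in marginalized DAGs. Proc. IEEE International Workshop on Machine Learning for Signal Processing.

Evans, R. J. (2023). Latent-free equivalent mDAGs. Algebraic Statistics, vol. 14.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. Annals of Probability, vol. 20.

Fraser, T. C. (2020). A combinatorial solution to causal compatibility. Journal of Causal Inference, vol. 8.

Fritz, T. (2012). Beyond Bell's theorem: correlation scenarios. New Journal of Physics, vol. 14.

Henson, J., Lal, R., and Pusey, M. F. (2014). Theory-independent limits on correlations from generalized Bayesian networks. New Journal of Physics, vol. 16.

Khanna, S., Ansanelli, M. M., Pusey, M. F., and Wolfe, E. (2024). Classifying causal structures: ascertaining when classical correlations are constrained by inequalities. Physical Review Research, vol. 6.

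Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. Proc. Eleventh Conference on Uncertainty in AI.

Pienaar, J. (2017). Which causal structures might support a quantum-classical gap? New Journal of Physics, vol. 19.

Rosset, D., Gisin, N., and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. Quantum Information and Computation, vol. 18.

Spirtes, P., and Verma, T. (1992). Equivalence of causal models with latent variables. Report CMU-PHIL-33, Carnegie Mellon University.

Verma, T., and Pearl, J. (1990). Equivalence and synthesis of causal models. Proc. Sixth Conference on Uncertainty in AI.

Wolfe, E., Spekkens, R. W., and Fritz, T. (2019). The inflation technique for causal inference with latent variables. Journal of Causal Inference, vol. 7.
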